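# Boolean Encodings of Line-of-Sight Constraints among Polytopes: An Obstruction at Parallel Edges and the Cost of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters for multi-agent systems often combine smooth control barrier functions (CBFs) through AND, OR and NOT. Line-of-sight and collision constraints between convex polytopes are defined instead by a minimum distance problem. We ask whether they can be rewritten as such combinations. In the plane they can, provided sight lines have length bounded below. In three dimensions there is an obstruction at every boundary state whose closest features are parallel edges that can be perturbed freely. There, every exact finite composition of $C^1$ functions, or of eigenvalues of $C^1$ symmetric matrices, has a degenerate active component. We then determine the cost of approximation on a bounded domain containing such a state. Suppose the components have curvature at most $\kappa$ and a clearance $\epsilon$ may be lost, with $\kappa$ large and $\kappa\epsilon\le 1/2$. The least number of components is $\Theta((\kappa\epsilon)^{-1/2})$ for a positive safe distance. It is $(\kappa\epsilon)^{-1}$, up to a logarithmic factor, for a zero safe distance. In the first case an explicit conjunction attains the optimal order. For small $\epsilon$, it inherits strict feasibility from the exact constraint on compact sets.

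## I. Introduction

Vehicles that communicate optically or track one another with cameras must keep their line-of-sight (LOS) clear while avoiding collisions. Yang, Manzie and Pu [1] merge these requirements with field-of-view and range constraints into a single Boolean composition of CBFs. The field-of-view and range constraints enter as smooth functions. The LOS and collision constraints enter as minimum distance functions, whose derivatives are not explicit. They are handled by duality [2], after the LOS has been enclosed in a slim tetrahedron.

It is natural to ask whether this special treatment can be avoided. The distance between two polytopes has an explicit formula for each pair of closest features, and there are finitely many pairs. One might therefore unfold the distance constraint into a longer Boolean formula with smooth components. The filters of [3]–[5] would then apply directly, as would the continuous filters for matrix and combinatorial CBFs [6], [7].

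The closest earlier work is that of Wu et al. [8], who obtain an exact formula of this kind for two polygons with zero safe distance. They describe an extension to three dimensions as promising and leave it open. Molnar [9] gives closed-form barrier functions for polytopes in three dimensions by under-approximating the signed distance. Exact distance gradients are available for polygons [10] and for pairs in which one body is strictly convex [11].

Parallel edges are a known source of nonsmoothness in contact simulation and distance computation [12]–[14]. Remedies include mollification [12], quadratic regularization of the closest point [13] and strictly convex hulls [15]. These works repair particular formulas. They do not exclude the existence of a better formula or bound its size. Other limits are known for smoothing a convex cone [16], and for the existence of a CBF on topological grounds [17], but they do not concern the size of a composition.

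We prove limits that hold for all Boolean formulas, together with constructions that meet them. The first two results assume a *parallel-edge state* (Definition 2). Such states exist for every three-dimensional polytopic obstacle when the ends of the LOS move freely.

- **No regular exact encoding exists** (Theorem 1). The result covers scalar and matrix components and every safe distance $r\ge0$. In particular, the formula of [8] has no three-dimensional counterpart with nonvanishing gradients.
- **Approximation obeys a size law** (Theorem 2). On a bounded domain, for large curvature $\kappa$ and accuracy $\epsilon\le1/(2\kappa)$, the least number of scalar components is $\Theta((\kappa\epsilon)^{-1/2})$ if $r>0$. If $r=0$, the exponent doubles. In that case our bounds differ by a logarithmic factor.
- **The construction for $r>0$ preserves feasibility** (Theorem 3). If the exact constraint is strictly feasible on a compact set, so is every sufficiently accurate instance of the construction, with one common gain.

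The lower bounds concern formulas in the state alone. They do not restrict methods that add dual variables or auxiliary states.

**Notation:** Norms are Euclidean and $e_1,e_2,\dots$ are coordinate vectors. The Clarke generalized gradient is $\partial h$, and $DH(x)[v]$ is a directional derivative. The letter $C$ denotes positive constants that may change from line to line. They depend on the bodies, the safe distance and the domain, but not on $\epsilon$, $\kappa$ or the formula.

## II. Preliminaries

### A. Boolean Composition of Barrier Functions

Following [3], [4], a Boolean composition

$$h_g=\mathcal B(h_1,\dots,h_N)$$

is a finite expression built from $\wedge=\min$, $\vee=\max$ and $\neg=-$. A component may appear many times. The safe set is $\mathcal C_g=\{h_g\ge0\}$. At every state, $h_g(x)=\pm h_i(x)$ for some $i$. Multiplying components by positive constants does not change the sign of $h_g$.

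**Definition 1.** A *spectral component* is an ordered eigenvalue $h_i$ of a $C^1$ symmetric matrix function $H_i$. It is *regular* at a zero $x$ if $DH_i(x)[v]$ is positive definite on $\ker H_i(x)$ for some $v$.

A scalar $C^1$ function is the $1\times1$ case, where regularity means $\nabla h_i(x)\neq0$. The strict inequalities that define matrix and combinatorial CBFs [6], [7] imply regularity wherever $h_i=h_g=0$, with $v$ the velocity of the system.

### B. Distance between Polytopes

Let $\mathcal P,\mathcal Q\subset\mathbb R^3$ be convex polytopes, where $\mathcal Q$ has interior. Their signed distance is

$$\operatorname{sd}(\mathcal P,\mathcal Q)=\max_{\|\nu\|=1}\ \min_{p\in\mathcal P,\,q\in\mathcal Q}\langle\nu,p-q\rangle .$$

Its positive part is $\operatorname{dist}(\mathcal P,\mathcal Q)$. It is negative exactly when $\mathcal P$ meets the interior of $\mathcal Q$.

**Lemma 1.** Some closest pair of $\mathcal P$ and $\mathcal Q$ has one of its points on an edge. This holds also when the bodies intersect.

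*Proof.* Let $y$ be the shortest vector in $\mathcal P-\mathcal Q$, and let $p$ be a vertex of $\mathcal P\cap(\mathcal Q+y)$. The point $p$ lies in the relative interiors of a face of $\mathcal P$ and a face of $\mathcal Q+y$. These faces share no direction, since $p$ is extreme. Their dimensions therefore sum to at most three, and one is at most one. ∎

### C. Two Facts from Analysis

**Lemma 2** ([18, Cor. 3.3.8]). If $\Phi+\frac K2\|\cdot\|^2$ is convex and $\Phi-\frac K2\|\cdot\|^2$ is concave on $\mathbb R^m$, then $\Phi$ is $C^1$ with $K$-Lipschitz gradient.

The second fact is an elementary sublevel estimate of van der Corput type (see [19] for the general theory).

**Lemma 3.** Let $F$ be $C^1$, let $\mu>0$ and let $0<\delta\le1/2$.

(a) If $F$ is $\mu$-strongly convex on an interval, then $\{|F|\le\delta\}$ has length at most $C_\mu\sqrt\delta$.

(b) Let $F$ be defined on a square of side at most one. If it is $\mu$-strongly convex parallel to one side and $\mu$-strongly concave parallel to the other, then $\{|F|\le\delta\}$ has area at most $C_\mu\delta\log(1/\delta)$.

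*Proof.* A convex or concave function of one variable has at most two monotone branches. Hence

$$\operatorname{length}\{|F|\le\delta,\ |F'|\ge t\}\le4\delta/t. \tag{1}$$

In (a), the set $\{|F'|\le t\}$ has length at most $2t/\mu$. Take $t=\sqrt\delta$.

In (b), the map $(\partial_1F,-\partial_2F)$ is $\mu$-strongly monotone. So $S_t=\{\max(|\partial_1F|,|\partial_2F|)\le t\}$ has diameter at most $3t/\mu$. Apply (1) on lines parallel to each side. The sublevel set has area at most $48\delta/\mu$ in $S_{2t}\setminus S_t$, and at most $8\delta$ outside $S_1$. The set $S_{\sqrt\delta}$ has area at most $9\delta/\mu^2$. Summing over dyadic $t$ between $\sqrt\delta/2$ and $1$ gives the claim. ∎

## III. Problem Statement

### A. Line-of-Sight and Collision Avoidance Constraints

The state $x$ ranges over a bounded open set $\mathcal D\subset\mathbb R^n$. The body $\mathcal Q(x)$ is a rigid convex polytope with interior, representing an obstacle or an agent. The body $\mathcal P(x)$ is one of the following.

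- **Line-of-sight:** the segment $[p^i,p^j]$ joining two agents.
- **Collision avoidance:** a second rigid convex polytope with interior, located at $p^i$.

The positions $p^i$ and $p^j$ are blocks of coordinates of $x$. The attitudes and the position of $\mathcal Q$ are smooth functions of the other coordinates, defined for all their values, and may be constant. For a safe distance $r\ge0$, set

$$h(x)=\operatorname{sd}(\mathcal P(x),\mathcal Q(x))-r,\qquad \mathcal C=\{x\in\mathcal D\mid h(x)\ge0\}. \tag{2}$$

For $r>0$, these are the LOS and collision avoidance sets of [1]. For $r=0$, the signed distance forbids penetration.

**Definition 2.** A state $x_0\in\mathcal D$ is a *parallel-edge state* if the following hold in some orthonormal frame $(y_1,y_2,y_3)$ attached to $\mathcal Q$.

(a) The face of $\mathcal Q$ that maximizes $y_3$ is an edge parallel to $e_1$, with $0$ in its relative interior. The ray from $0$ along $-e_3$ enters the interior of $\mathcal Q$.

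(b) The face of $\mathcal P(x_0)$ that minimizes $y_3$ is an edge parallel to $e_1$, with $re_3$ in its relative interior. A segment counts as its own edge.

(c) Write the line through that edge of $\mathcal P(x)$ as $\{(t,\ c+dt,\ a+bt)\mid t\in\mathbb R\}$. The functions $a,b,c,d$ of $x$ have independent gradients at $x_0$.

**Assumption 1.** $\mathcal D$ contains a parallel-edge state $x_0$.

To satisfy (a), choose any edge of $\mathcal Q$ and let $e_3$ bisect the two adjacent outer normals. Condition (b) is then a choice of pose. Condition (c) is automatic for the LOS. For collision avoidance, it holds if the edge can be tilted in both transverse directions.

### B. Encoding Objective

**Definition 3.** A composition $h_g$ is an *$\epsilon$-encoding* of (2) if

$$\{h\ge\epsilon\}\subseteq\mathcal C_g\subseteq\mathcal C .$$

It is *exact* if $\epsilon=0$. It has *curvature at most $\kappa$* if its components are scalar $C^1$ functions such that:

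- each $\nabla h_i$ is $\kappa$-Lipschitz on every segment in $\mathcal D$;
- $\|\nabla h_i(x)\|\ge1$ whenever $h_i(x)=h_g(x)=0$.

The second condition fixes the scale of the components. Curvature matters in implementation. If $\dot x=u$ and the input is held for a time $T_s$, a component can fall below its linear prediction by $\kappa\|u\|^2T_s^2/2$. Sampled-data filters must reserve a margin for this error [20].

The planar case sets the baseline. For polygons with $r=0$, the following is due to [8].

**Proposition 1.** In the planar version of (2), suppose that the length of the LOS is bounded below on $\mathcal D$. Then an exact encoding of finite curvature exists for every $r\ge0$.

*Proof.* By the separating axis theorem, $\operatorname{sd}\ge0$ exactly when, for some edge of one body, all vertices of the other lie in its closed outer half-plane. Here a segment has two edges with opposite normals. This is a disjunction of conjunctions of smooth signed point-to-line distances.

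Two bodies with $\operatorname{sd}\ge0$ have a closest pair that contains a vertex. For $r>0$, we therefore add the conditions $\operatorname{dist}(v,\text{other body})^2-r^2\ge0$ for all vertices $v$. These functions have Lipschitz gradients. Indeed, projection onto a rigid polygon is Lipschitz, and the foot parameter on the LOS is a smooth function clipped to $[0,1]$. On its zero set, every component has derivative at least $\min(1,2r)$, or $1$ if $r=0$, along some unit translation of $\mathcal P$. Rescaling completes the proof. ∎

**Problem 1.** Decide whether (2) has an exact encoding with regular components in three dimensions. If it does not, determine the least number $N^*(\epsilon,\kappa)$ of components in an $\epsilon$-encoding of curvature at most $\kappa$.

## IV. Main Results

We first magnify the safe set near a parallel-edge state and find that its boundary converges to a quadric. The algebra of this quadric excludes exact encodings, and its curvature bounds the size of approximate ones.

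### A. The Safe Set near Parallel Edges

Complete $(a-r,b,c,d)$ to smooth coordinates centered at $x_0$, and let $X$ be the inverse chart. We restrict $X$ to a small closed ball whose image lies in a ball inside $\mathcal D$. For small $\rho>0$, put

$$X_\rho(z)=X(d_\rho e_4+\rho z),\qquad d_\rho=\begin{cases}\sqrt{r\rho},&r>0,\\ \rho,&r=0.\end{cases}$$

Write $z=(z_1,w)$ with $w=(z_2,\dots,z_n)$, and define

$$G_0(w)=\begin{cases}z_2^2/2,&r>0,\\ z_2z_3/(1+z_4),&r=0.\end{cases} \tag{3}$$

For $\tau>0$, let $\Omega=\{w\in[-\tau,\tau]^{n-1}\mid |z_2|+|z_3|\le\tau\}$ and $\mathcal Z=[-\tau,\tau]\times\Omega$.

**Lemma 4.** Suppose Assumption 1 holds. There are $\tau\in(0,1/8]$, $\rho_0>0$ and smooth functions $G_\rho$ that converge to $G_0$ in $C^2(\Omega)$ as $\rho\to0$, with $G_\rho=G_0$ if $r=0$. For $\rho\le\rho_0$, they satisfy $|G_\rho|\le\tau/2$ and $\|\nabla G_\rho\|\le1/2$. Moreover, for $z\in\mathcal Z$,

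$$\begin{aligned}z_1<G_\rho(w)&\ \Rightarrow\ h(X_\rho(z))<0,\\ z_1\ge G_\rho(w)&\ \Rightarrow\ h(X_\rho(z))\ge\tfrac\rho2\,(z_1-G_\rho(w)).\end{aligned} \tag{4}$$

*Proof.* For $d>0$, set

$$\nu=\frac{(0,-b,d)}{\sqrt{b^2+d^2}},\qquad \lambda=\frac{ad-bc}{\sqrt{b^2+d^2}},\qquad t_*=-\frac{ab+cd}{b^2+d^2}.$$

The vector $\nu$ is orthogonal to both edges. The point of the moving line with parameter $t_*$ is $t_*e_1+\lambda\nu$.

Suppose $\|x-x_0\|$, $|t_*|$ and $|b/d|$ are sufficiently small. Then $t_*e_1$ and $t_*e_1+\lambda\nu$ lie on the two edges. These edges also maximize $\langle\nu,\cdot\rangle$ over $\mathcal Q$ and minimize it over $\mathcal P(x)$, because all other vertices satisfy strict inequalities at $x_0$. Hence $\lambda\le\operatorname{sd}\le|\lambda|$, and $\operatorname{sd}=\lambda$ if $\lambda\ge0$.

The case $\lambda<0$ occurs only for $r=0$, and then $|\lambda|$ is small. By Definition 2(a) and convexity, $t_*e_1+\lambda\nu$ is interior to $\mathcal Q$, so $\operatorname{sd}<0$. Thus $h=\lambda-r$ if $\lambda\ge r$, and $h<0$ otherwise. Finally,

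$$\lambda-r=\nu_3\Big(a-\frac{bc}{d}-r\sqrt{1+b^2/d^2}\Big),\qquad \nu_3\ge\tfrac12 . \tag{5}$$

Substitute $a=r+\rho z_1$, $b=\rho z_2$, $c=\rho z_3$ and $d=d_\rho+\rho z_4$.

If $r=0$, the bracket in (5) is $\rho(z_1-G_0(w))$. Both $b/d$ and $t_*$ are $O(\tau)$, uniformly in $\rho$.

If $r>0$, put $\sigma=\sqrt{\rho/r}$ and $\beta=z_2/(1+\sigma z_4)$. Then $b/d=\sigma\beta$, and $t_*\to-z_2$ uniformly as $\rho\to0$. The bracket is $\rho(z_1-G_\rho(w))$, where

$$G_\rho(w)=\sigma\beta z_3+\frac{\beta^2}{1+\sqrt{1+\sigma^2\beta^2}} .$$

This expression is smooth in $(\sigma,w)$ and equals $z_2^2/2$ at $\sigma=0$.

In both cases, choosing $\tau$ and then $\rho_0$ small gives all the claims. ∎

### B. Nonexistence of Regular Exact Encodings

**Theorem 1.** Let $r\ge0$ and suppose Assumption 1 holds. Let $h_g$ be a Boolean composition of finitely many spectral components, and suppose $\mathcal C_g$ coincides with $\mathcal C$ near $x_0$. Then $h_g(x_0)=0$, and some component vanishes at $x_0$ without being regular there.

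The last step of the proof is the real-zero test for linear matrix inequalities of Helton and Vinnikov [21]. The preceding steps transfer that test to nonlinear matrix functions.

*Proof.* By (4) and continuity, $h_g\circ X_\rho$ vanishes on the graph of $G_\rho$ for small $\rho$. The sets $X_\rho(\mathcal Z)$ shrink to $x_0$, so $h_g(x_0)=0$. Also, for small $\rho$, at each point of the graph some component with $h_i(x_0)=0$ vanishes. We consider only these components from now on.

*Step 1: limiting pencils.* Since $H_i$ is $C^1$,

$$\rho^{-1}H_i(X_\rho(z))=M_{i,\rho}+T_i(z)+o(1) \tag{6}$$

uniformly on $\mathcal Z$. Here $M_{i,\rho}=\rho^{-1}H_i(X_\rho(0))$, and $T_i$ is the derivative of $H_i\circ X$ at $0$.

Choose a sequence $\rho\to0$ along which, for every $i$, an orthonormal eigenbasis of $M_{i,\rho}$ converges and each eigenvalue converges in $[-\infty,\infty]$. Collect the finite limiting eigenvalues in a diagonal matrix $\Lambda_i$, and their limiting eigenvectors in the columns of $U_i$. These columns lie in $\ker H_i(x_0)$, because the corresponding eigenvalues of $H_i(X_\rho(0))$ are $O(\rho)$. Define the polynomial

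$$\pi_i(z)=\det\big(\Lambda_i+U_i^\top T_i(z)U_i\big),$$

with $\pi_i=1$ if $U_i$ has no columns.

*Step 2: one determinant vanishes on the quadric.* Fix $w\in\Omega$, and put $z_\rho=(G_\rho(w),w)$ and $z=(G_0(w),w)$. Along a further subsequence, one fixed matrix $H_i(X_\rho(z_\rho))$ has unit null vectors $\omega_\rho$, and these converge to some $\omega$.

By (6), $M_{i,\rho}\omega_\rho=-T_i(z)\omega+o(1)$ is bounded. The coordinates of $\omega_\rho$ along eigenvectors with divergent eigenvalues therefore tend to zero. Hence $\omega=U_i\zeta$ with $\|\zeta\|=1$. The remaining coordinates give

$$(\Lambda_i+U_i^\top T_i(z)U_i)\zeta=0 .$$

It follows that $\prod_i\pi_i(G_0(w),w)=0$ on $\Omega$. The factors are rational in $w$, so one of them vanishes identically. Fix this index $i$, and let

$$\chi(z)=\begin{cases}z_1-z_2^2/2,&r>0,\\ z_1(1+z_4)-z_2z_3,&r=0.\end{cases}$$

As a polynomial in $z_1$, $\chi$ has degree one and coprime coefficients, and its root is $G_0(w)$. By Gauss's lemma, $\chi$ divides $\pi_i$.

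*Step 3: the real-zero test.* Suppose $h_i$ is regular at $x_0$. Then $U_i^\top T_i(v)U_i\succ0$ for some $v$. Let $m$ be the size of this matrix, so that $\deg\pi_i\le m$. For every $z\in\mathbb R^n$, the polynomial $t\mapsto\pi_i(z+tv)$ has degree $m$ and only real roots. The cofactor $\pi_i/\chi$ has degree at most $m-2$. Hence $t\mapsto\chi(z+tv)$ has degree two and real roots for every $z$.

If $r>0$, degree two forces $v_2\ne0$, so $\chi(z+tv)$ is bounded above in $t$. Lowering $z_1$ far enough removes both roots.

If $r=0$, then $\chi$ is a quadratic form of signature $(2,2)$ in $(z_1,z_2,z_3,1+z_4)$. Degree two means that this form is nonzero on $(v_1,\dots,v_4)$. The orthogonal complement of that vector, with respect to the form, contains a vector on which the form has the same sign. For the corresponding $z$, there is no real root.

Both cases are contradictions, so $h_i$ is not regular at $x_0$. ∎

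**Corollary 1.** Under Assumption 1, $\mathcal C$ is not the safe set of a matrix CBF or an indefinite matrix CBF in the sense of [6]. Nor is it the safe set of a nested combinatorial composition of scalar or matrix CBFs in the sense of [7]. This holds for all dynamics and input sets.

*Proof.* Sorting operations are maxima of minima, so each of these barriers is a Boolean composition of spectral components. Their defining strict inequalities would make every component that vanishes at $x_0$ regular there. ∎

**Remark 1.** Theorem 1 does not exclude exact formulas with degenerate components, such as polynomial descriptions with vanishing gradients. It shows that the degeneracy cannot be removed by rewriting the formula.

### C. Size of Approximate Encodings

**Theorem 2.** Suppose Assumption 1 holds. There are constants $\kappa_0,C_1,C_2>0$ such that, whenever $\kappa\ge\kappa_0$ and $0<\kappa\epsilon\le1/2$,

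$$\frac{C_1}{\sqrt{\kappa\epsilon}}\le N^*(\epsilon,\kappa)\le\frac{C_2}{\sqrt{\kappa\epsilon}}\qquad\text{if }r>0, \tag{7}$$

$$\frac{C_1}{\kappa\epsilon\,\log(1/(\kappa\epsilon))}\le N^*(\epsilon,\kappa)\le\frac{C_2}{\kappa\epsilon}\qquad\text{if }r=0. \tag{8}$$

The upper bounds do not need Assumption 1. The upper bound in (7) is attained using $\wedge$ alone.

*Proof of the lower bounds.* Let $h_g$ be an $\epsilon$-encoding with $N$ components and curvature at most $\kappa\ge1$. Reduce $\rho_0$ so that $\partial_{z_2}^2G_\rho\ge1/2$ when $r>0$. Let $\eta\le\min(1,\rho_0)$ be a small constant, to be fixed below, and set

$$\rho=\eta/\kappa,\qquad \delta=2\epsilon/\rho=2\kappa\epsilon/\eta .$$

If $\delta>\tau/2$, the bounds follow from $N\ge1$ by decreasing $C_1$. Assume $\delta\le\tau/2$.

*Step 1: the zero sets cover the boundary.* Fix $w\in\Omega$. By (4) and continuity, $h_g\circ X_\rho$ is nonpositive at $z_1=G_\rho(w)$ and nonnegative at $z_1=G_\rho(w)+\delta$. At some point in between, $h_i=h_g=0$ for some $i$. Let $\mathcal E_i$ be the closed set of $w$ for which this happens with index $i$. Then

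$$\Omega=\mathcal E_1\cup\dots\cup\mathcal E_N. \tag{9}$$

*Step 2: each component is almost affine.* Suppose $\mathcal E_i$ is nonempty. Choose a corresponding point $z^0\in\mathcal Z$, and put $\Gamma=\|\nabla h_i(X_\rho(z^0))\|\ge1$.

On $X_\rho(\mathcal Z)$ we have $\|\nabla h_i\|\le\Gamma+C\kappa\rho\le C\Gamma$. By the chain rule, $\nabla(h_i\circ X_\rho)$ has Lipschitz constant at most $C\rho^2(\kappa+\Gamma)$. Its norm at $z^0$ is at least $\rho\Gamma/C$.

Divide $h_i\circ X_\rho$ by this norm and call the result $\psi$. Then $\nabla\psi$ is $C\eta$-Lipschitz on $\mathcal Z$. It stays within $C\eta$ of a unit vector $(\alpha,\alpha')\in\mathbb R\times\mathbb R^{n-1}$. Put

$$F(w)=\psi(G_\rho(w),w).$$

For small $\eta$, we have $\|\nabla\psi\|\le2$, and hence $|F|\le2\delta$ on $\mathcal E_i$.

*Step 3: each component covers little.* Suppose first that $|\alpha|\le1/2$. The derivative of $F$ along $\alpha'/\|\alpha'\|$ is then at least $\sqrt3/2-1/4-C\eta\ge1/2$. By Fubini's theorem, $\operatorname{vol}\mathcal E_i\le C\delta$.

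Otherwise we may assume $\alpha>1/2$, after changing the sign of $\psi$. Along any line with unit direction $v$, the derivative of $F$ is Lipschitz, and almost everywhere

$$\partial_v^2F=\partial_1\psi\;\partial_v^2G_\rho+O(\eta). \tag{10}$$

We now fix $\eta$ small, independently of the encoding.

If $r>0$, then (10) makes $F$ $\frac18$-strongly convex in $z_2$. Lemma 3(a) and Fubini's theorem give $\operatorname{vol}\mathcal E_i\le C\sqrt\delta$.

If $r=0$, the second derivatives of $G_0$ along $(e_2\pm e_3)/\sqrt2$ are $\pm1/(1+z_4)$. These directions are parallel to the sides of the square $|z_2|+|z_3|\le\tau$. By (10), $F$ is $\frac18$-strongly convex along one and $\frac18$-strongly concave along the other. Lemma 3(b) gives $\operatorname{vol}\mathcal E_i\le C\delta\log(1/\delta)$.

Combining these estimates with (9) proves the lower bounds. ∎

*Proof of the upper bounds.* Both constructions use the following reduction. By Lemma 1,

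$$\operatorname{dist}(\mathcal P(x),\mathcal Q(x))=\min_{\ell\in\mathcal L}\operatorname{dist}\big([p_\ell(x),p'_\ell(x)],\mathcal K_\ell\big) \tag{11}$$

for a finite set $\mathcal L$. Each $\mathcal K_\ell$ is one of the rigid bodies in its own frame, with the origin in its interior. The segment is the LOS, or an edge of the other body, expressed in that frame. For the LOS, $\mathcal L$ has one element.

The maps $p_\ell,p'_\ell$ have bounded first and second derivatives on $\mathcal D$. Let $\Phi(p,p')$ have a bounded, $K$-Lipschitz gradient. Then

$$\nabla_x\Phi(p_\ell(x),p_\ell'(x))\ \text{ is }C(1+K)\text{-Lipschitz on segments in }\mathcal D. \tag{12}$$

Translating $\mathcal P$ moves both endpoints with any prescribed common velocity $\xi$, at a state speed of at most $\sqrt2\|\xi\|$. Therefore

$$\nabla\Phi=((1-s)\xi,\ s\xi)\ \Rightarrow\ \|\nabla_x\Phi\|\ge\|\xi\|/\sqrt2 . \tag{13}$$

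Fix $\ell$ and omit it. Divide the segment into $k$ equal parts. For $j=1,\dots,k$ and $|t|\le1$, write

$$s_j(t)=\frac{2j-1+t}{2k},\qquad y_j(t)=(1-s_j(t))\,p+s_j(t)\,p'=y_j(0)+t\Delta,\qquad \Delta=\frac{p'-p}{2k}.$$

We regularize each part quadratically. Such smoothing is standard [22], and related devices appear in [13], [15]. Here the subdivision divides the resulting curvature by $k^2$.

*Positive safe distance.* With $D_y=\operatorname{dist}(y,\mathcal K)$, let

$$\phi(y)=\begin{cases}D_y-r,&D_y\ge r,\\ (D_y^2-r^2)/(2r),&D_y\le r.\end{cases}$$

This function is convex. Its gradient is the projection of $(y-\operatorname{proj}_{\mathcal K}y)/r$ onto the unit ball. So $\nabla\phi$ is $1/r$-Lipschitz and has norm at most one, with equality where $\phi\ge0$. Define

$$\Phi_j(p,p')=\min_{|t|\le1}\big\{\phi(y_j(t))-\epsilon(1-t^2)\big\},\qquad h_g=\bigwedge_{\ell,j}\sqrt2\,\Phi_j(p_\ell,p'_\ell). \tag{14}$$

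The number $\min_j\Phi_j$ lies between $\min_{[p,p']}\phi-\epsilon$ and $\min_{[p,p']}\phi$. By (11), $h_g$ is an $\epsilon$-encoding.

For fixed $t$, the objective in (14) has a $1/r$-Lipschitz gradient in $(p,p')$. Hence $\Phi_j-\frac1{2r}\|(p,p')\|^2$ is concave.

For the opposite bound, write $\phi$ as a supremum of affine functions with slopes $\|\xi\|\le1$. For each such $\xi$, the quadratic form

$$t\langle\xi,\Delta\rangle+\epsilon t^2+\frac{\|\Delta\|^2}{4\epsilon}$$

in $(t,\Delta)$ is positive semidefinite. The objective plus $\|\Delta\|^2/(4\epsilon)$ is therefore jointly convex in $(t,p,p')$. Minimizing over $t$ preserves convexity. Since $\|p'-p\|^2+\|p'+p\|^2=2\|(p,p')\|^2$, the function $\Phi_j+\frac1{8\epsilon k^2}\|(p,p')\|^2$ is convex.

By Lemma 2, $\nabla\Phi_j$ is Lipschitz with constant

$$K=\max\Big\{\frac1r,\ \frac1{4\epsilon k^2}\Big\}. \tag{15}$$

The objective at a minimizing $t$ touches $\Phi_j$ from above. So $\nabla\Phi_j=((1-s)\xi,s\xi)$, with $s=s_j(t)$ and $\xi=\nabla\phi(y_j(t))$. If $\Phi_j=0$, then $\phi(y_j(t))\ge0$ and $\|\xi\|=1$.

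By (12) and (13), the encoding (14) has curvature at most $C(1+1/(\epsilon k^2))$. It has $|\mathcal L|k$ components. For $\kappa\ge2C$, choosing $k=\lceil\sqrt{2C/(\kappa\epsilon)}\rceil$ proves (7).

*Zero safe distance.* Let the ball of radius $R$ about the origin contain every $\mathcal K_\ell$. Let $\mathcal K^\circ$ be the polar polytope, and put

$$J(y)=\max_{\xi\in\mathcal K^\circ}\langle\xi,y\rangle,\qquad V=\min_{y\in[p,p']}J(y).$$

The segment misses $\mathcal K$ exactly when $V>1$. For $y\notin\mathcal K$, we have $y/J(y)\in\mathcal K$, so $\operatorname{dist}(y,\mathcal K)\le R(J(y)-1)$. Thus a clearance of $\epsilon$ implies $V\ge1+\epsilon/R$.

By the minimax theorem,

$$V=\max_{\xi\in\mathcal K^\circ}\min\{\langle\xi,p\rangle,\langle\xi,p'\rangle\}.$$

This maximum is attained on an edge of $\mathcal K^\circ$. Indeed, the objective is linear on each side of the plane $\langle\xi,p-p'\rangle=0$, and the vertices of both parts lie on edges of $\mathcal K^\circ$.

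Divide each edge of $\mathcal K^\circ$ into $k$ equal parts $\xi_l(\theta)=\bar\xi_l+\theta\zeta_l$, with $|\theta|\le1$. Then $\|\zeta_l\|\le C/k$ and $\|\xi_l(\theta)\|\ge1/R$. With $\epsilon'=\epsilon/(3R)$, define

$$\Phi_{lj}=\max_{|\theta|\le1}\min_{|t|\le1}\big\{\langle\xi_l(\theta),y_j(t)\rangle-1-\epsilon'(2-t^2+\theta^2)\big\}, \tag{16}$$

$$h_g=\bigwedge_\ell\bigvee_l\bigwedge_j\sqrt2R\,\Phi_{lj}(p_\ell,p_\ell').$$

The penalty in (16) lies in $[\epsilon',3\epsilon']$. Testing with a maximizing $\xi$ for the left inequality below, and with a minimizing $y$ for the right one, gives

$$V-1-3\epsilon'\le\max_l\min_j\Phi_{lj}\le V-1-\epsilon' .$$

By (11), $h_g$ is an $\epsilon$-encoding.

The saddle point $(t,\theta)$ of (16) solves the variational inequality on $[-1,1]^2$ with operator

$$\big(\langle\xi_l(\theta),\Delta\rangle+2\epsilon't,\ \ -\langle\zeta_l,y_j(t)\rangle+2\epsilon'\theta\big).$$

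This operator is $2\epsilon'$-strongly monotone in $(t,\theta)$ and $C/k$-Lipschitz in $(p,p')$. The saddle point is therefore unique and $C/(\epsilon k)$-Lipschitz in $(p,p')$.

The saddle inequalities then give $\nabla\Phi_{lj}=((1-s)\xi,s\xi)$, where $s=s_j(t)$ and $\xi=\xi_l(\theta)$ are evaluated at the saddle point. Both $s$ and $\xi$ are $C/k$-Lipschitz in $(t,\theta)$. Hence $\nabla\Phi_{lj}$ is bounded and $C/(\epsilon k^2)$-Lipschitz.

By (12) and (13), the curvature is again at most $C(1+1/(\epsilon k^2))$, now with at most $Ck^2$ components. Choosing $k$ as before proves (8). ∎

**Remark 2.** The two exponents reflect the two quadrics in (3). With a positive safe distance, the magnified boundary bends in one direction. At contact, it bends in two. The constants in (7) depend on $r$, so (8) is not a limit of (7). Theorem 2 also shows that, for $r>0$, using $\vee$ and $\neg$ can save at most a constant factor.

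### D. Safe Control Design

Let $r>0$, and consider

$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U,$$

where $f$ and $g$ are continuous and $\mathcal U$ is nonempty, closed and convex. Let $u_r$ be a continuous nominal controller. Since (14) is a conjunction of $C^1$ components $h_i$, it can be enforced by the ordinary quadratic program

$$u^*(x)=\operatorname*{argmin}_{u\in\mathcal U}\|u-u_r(x)\|^2\quad\text{s.t.}\quad\langle\nabla h_i(x),f(x)+g(x)u\rangle\ge-\gamma h_i(x)\ \ \forall i. \tag{17}$$

**Theorem 3.** Let $r>0$ and let $\mathcal X\subset\mathcal D$ be compact. Suppose that, at every $x\in\mathcal X$ with $h(x)=0$, some $u\in\mathcal U$ satisfies

$$\langle z,f(x)+g(x)u\rangle>0\quad\text{for all }z\in\partial h(x).$$

Then there are $\epsilon_0,\gamma>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $k\ge1$, the inequalities in (17) are strictly feasible on $\mathcal C_g\cap\mathcal X$. The feedback $u^*$ is continuous on a neighborhood of this set. A closed-loop solution that starts in $\mathcal C_g\cap\mathcal X$ stays in $\mathcal C_g\subseteq\mathcal C$ as long as it remains in $\mathcal X$.

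*Proof.* For $(\ell,s)\in\mathcal L\times[0,1]$, put

$$\varphi_{\ell,s}(x)=\phi_\ell\big((1-s)p_\ell(x)+sp'_\ell(x)\big).$$

These functions and their gradients are jointly continuous in $(s,x)$, and $\varphi_{\ell,s}\ge h$. If $\varphi_{\ell,s}(x)=h(x)=0$, then $\varphi_{\ell,s}-h$ is minimal at $x$. Hence $\nabla\varphi_{\ell,s}(x)\in\partial h(x)$.

By compactness of the index set, each $x\in\mathcal C\cap\mathcal X$ has a neighborhood, an input $u_x$ and a number $\mu_x>0$ such that, on that neighborhood,

$$\varphi_{\ell,s}\le\mu_x\ \Rightarrow\ \langle\nabla\varphi_{\ell,s},f+gu_x\rangle>0 .$$

If $h(x)>0$, this can be made vacuous. Take a finite subcover. Let $\mu$ be the least of its numbers $\mu_x$, and let $M$ bound $|\langle\nabla\varphi_{\ell,s},f+gu_x\rangle|$ on $\mathcal X$ for its inputs. Set $\epsilon_0=\mu/2$ and $\gamma=(2M+1)/\mu$.

The factor $\sqrt2$ in (14) does not affect (17), so we omit it. Fix $x\in\mathcal C_g\cap\mathcal X$ and the input of a neighborhood that contains it. For each component, there is an index $(\ell,s)$ with

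$$\nabla h_i(x)=\nabla\varphi_{\ell,s}(x),\qquad h_i(x)\ge\varphi_{\ell,s}(x)-\epsilon .$$

If $\varphi_{\ell,s}(x)\le\mu$, the left side of the constraint is positive and the right side is nonpositive. Otherwise $h_i(x)>\mu/2$, so $-\gamma h_i(x)<-M$. The constraint is strict in both cases.

Strict feasibility persists on a neighborhood. There the closed convex feasible set varies continuously with $x$, and so does the projection $u^*$. Along a solution, (17) gives $h_i(x(t))\ge e^{-\gamma t}h_i(x(0))\ge0$. ∎

## V. Application to Marine Multi-Agent Systems

### A. Assumption Satisfaction

In the tracking task of [1], at least one follower must see the leader. Consider a state at which exactly one follower does so. Suppose its LOS runs parallel to an obstacle edge at the safe distance, as in Definition 2, and no other constraint is binding. Near this state, the safe set of the whole task coincides with $\mathcal C$.

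Theorem 1 is local, so it applies to the whole task. No rearrangement of the global formula can turn it into an exact composition of regular components. This justifies the separate treatment of the LOS in [1] by a property of the safe set itself.

### B. Size of the Encoding

For a static obstacle and $r>0$, the map $x\mapsto(p,p')$ is a coordinate projection followed by a rigid motion. By (15), the encoding (14) then has curvature at most

$$\sqrt2\,\max\{1/r,\ 1/(4\epsilon k^2)\}.$$

Thus $k=\lceil\sqrt{r/(4\epsilon)}\rceil$ components give curvature at most $\sqrt2/r$. This number does not depend on the length of the LOS or on the shape of the convex obstacle. Each component is evaluated by one scalar convex minimization.

For illustration, take the $8$ m sensor range of [1], its collision distance of $0.3$ m as $r$, and $\epsilon=1$ mm. The formula gives nine components. By comparison, equal balls centered on the LOS cover its clearance tube to the same accuracy only if their centers are at most $2\sqrt{2r\epsilon+\epsilon^2}\approx4.9$ cm apart. That requires more than 160 balls. These figures follow from the formulas above; no simulation is reported.

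The encoding also needs no enclosing tetrahedron. It therefore needs no analogue of the regularity constraint in [1] that excludes vertical alignment, and a follower may operate directly below the leader.

## VI. Conclusion

At a parallel-edge state, the LOS and collision avoidance sets of three-dimensional polytopes are not finite Boolean compositions of regular scalar or matrix barrier functions. On a bounded domain containing such a state, and in the parameter range of Theorem 2, a scalar encoding with positive safe distance needs $\Theta((\kappa\epsilon)^{-1/2})$ components. An explicit conjunction attains this order and preserves strict feasibility when it is sufficiently accurate. For zero safe distance, we determined the exponent but not the logarithmic factor. Our size bounds cover scalar components only, and it remains open whether matrix components can approximate these constraints more economically.
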